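# Sharp Rates for Primal Domain Decomposition of the Total Variation Model at Positive Temperature

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The denoising model of Rudin *et al.* [22] restores an image $f$ on a pixel grid $\Omega$ by minimizing

$$
\mathcal E(u)=\frac{\lambda}{2}\|u-f\|^2+J(u),\qquad J(u)=\sum_{k\in\Omega}|(\nabla u)_k|, \tag{1}
$$

where $\lambda>0$. For an inverse temperature $\beta>0$, the same energy defines the probability measure

$$
\pi_\beta(du)\propto e^{-\beta\mathcal E(u)}\,du. \tag{2}
$$

This is the posterior distribution for Gaussian noise and a total variation prior. It is used for estimation and for uncertainty quantification [17, 18], and it concentrates at the minimizer of (1) as $\beta\to\infty$.

The most direct way to solve (1) in parallel is to update $u$ on subdomains while the other pixels are frozen [9, 10, 25]. Tseng's convergence theorem [24] does not apply, because $J$ is neither smooth nor separable. Such primal methods can in fact stop at a wrong image, with or without overlap [14, 16]. Lee and Nam [13, 14] obtained convergent block Gauss-Seidel and relaxed block Jacobi algorithms by decomposing the dual problem. For dual methods the dual energy converges like $O(1/n)$ [5, 15], or like $O(1/n^2)$ after acceleration [15]. Park [20] proved linear decay down to a threshold determined by the overlap. By contrast, the Schwarz method for a quadratic elliptic energy converges linearly, at a rate governed by the overlap [23].

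The counterpart of primal decomposition for (2) is the block Gibbs sampler [11, 12], in which the values on a subdomain are drawn from their conditional law. Its theory meets the same obstacle. Rates independent of the dimension are known for Gaussian targets [19], and for strongly convex potentials that are the sum of a smooth part and a separable part [1, 21], which is again Tseng's structure. Flock *et al.* [8] treat a Metropolized block sampler for total variation. They replace $|\nabla u|$ by $(|\nabla u|^2+\varepsilon)^{1/2}$ and require $\lambda$ to exceed a multiple of (block width)$/\sqrt\varepsilon$, which excludes (1) itself.

In this paper, we show that the Schwarz theory holds for the unsmoothed isotropic model at every positive temperature. Let $\delta\ge1$ be the overlap in pixels, with $\delta=1$ for nonoverlapping subdomains. Suppose that the subdomains are colored with a bounded number of colors and that the local draws are exact. Our results are the following.

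- The primal methods converge linearly to $\pi_\beta$. The error is reduced by a fixed factor in
$$
O\Big(1+\frac{\beta}{\lambda\delta^2}\Big) \tag{3}
$$
iterations, independently of $f$, the image size, and the number and shape of the subdomains. This holds in relative entropy for the relaxed block Jacobi algorithm and for two-color block Gauss-Seidel. For block Gauss-Seidel with more colors it holds in $\chi^2$-divergence (Theorems 2 and 3).
- For every decomposition into rectangles, (3) is the exact order in the worst case over $f$ and the initial law (Theorem 5).
- If $\beta$ is raised linearly, the Jacobi and two-color Gauss-Seidel iterates converge in mean square to the minimizer of (1), with expected energy error $O(1/n)$ per pixel (Theorem 4).
- The posterior mean is exponentially local, with range $O(1+\sqrt{\beta/\lambda})$, for every $f$ (Theorem 6).

The main step is a stable decomposition of the relative entropy (Theorem 1). It is a block factorization in the sense of Caputo and Parisi [4], who studied finite spin systems under a spatial mixing assumption. We take the use of partial triangular transport maps from Ascolani *et al.* [1], and conditioning on a Gaussian observation from Chen and Eldan [7]. Our contribution is to cut the transport map with a partition of unity, and to control the error caused by the kinks of $J$ with a one-dimensional trace inequality (Lemma 2).

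All counts refer to outer iterations. The absolute constants in the upper bounds are large, and we do not claim that Theorem 4 gives a faster solver for (1) than the dual methods.

## 2 Preliminaries

Let $\Omega=\{1,\dots,N\}^2$, and let $V=\mathbb R^\Omega$ have the Euclidean norm and the standard basis $\{e_j\}$. The vector $(\nabla u)_k\in\mathbb R^2$ consists of the two forward differences at $k$, a difference being zero if it leaves $\Omega$. It depends only on the stencil

$$
S_k=\{k,\ k+(1,0),\ k+(0,1)\}\cap\Omega .
$$

Each pixel belongs to at most three stencils. As functions of a single pixel value, $J_k(u)=|(\nabla u)_k|$ is $\sqrt2$-Lipschitz and $J$ is $4$-Lipschitz.

We write $D$ for the gradient of a function on $V$. For a convex function $F$ and almost every $x$, we set

$$
B_F(x,h)=F(x+h)-F(x)-\langle DF(x),h\rangle .
$$

This is nonnegative and convex in $h$, and it vanishes at $h=0$.

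We cover $\Omega$ by subdomains and give each of them one of $M$ colors, so that no stencil meets two subdomains of the same color. Let $G_c$ be the union of the subdomains of color $c$, and assume $G_c\ne\Omega$. The *overlap* is

$$
\delta=\min_{j\in\Omega}\max_{1\le c\le M}d_c(j),\qquad d_c(j)=\operatorname{dist}_\infty(j,\Omega\setminus G_c).
$$

If the tiles of a partition are enlarged by $r$ pixels on each side, then $\delta\ge r+1$.

Local minimization fails for every such decomposition. Indeed, $J$ is a norm on the images supported in $G_c$. If $f$ is a sufficiently small nonzero constant, then $u=0$ is optimal on each $G_c$, although the minimizer is $f$.

For probability measures $\mu\ll\pi$ on $V$, let

$$
H(\mu|\pi)=\int\log\frac{d\mu}{d\pi}\,d\mu,\qquad \chi^2(\mu|\pi)=\Big\|\frac{d\mu}{d\pi}-1\Big\|_\pi^2,
$$

where $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$. We write $\mu^c$ for the marginal of $\mu$ on $\Omega\setminus G_c$. When $H(\mu|\pi)<\infty$, we put

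$$
H_c(\mu|\pi)=H(\mu|\pi)-H(\mu^c|\pi^c)\ge0 .
$$

The *update of color $c$* keeps the pixels outside $G_c$ and draws those in $G_c$ from their conditional law under $\pi$. It turns a law $\mu$ into a law $\mu P_c$, and

$$
H(\mu P_c|\pi)=H(\mu|\pi)-H_c(\mu|\pi). \tag{4}
$$

On densities, $P_c$ is the conditional expectation given the pixels outside $G_c$. Thus it is an orthogonal projection in $L^2(\pi)$.

For $\pi=\pi_\beta$, the update splits into independent local problems. On a subdomain $\Omega_s$ of color $c$, one draws from the density proportional to

$$
\exp\Big(-\beta\Big[\frac\lambda2\sum_{j\in\Omega_s}(v_j-f_j)^2+\sum_{k:\,S_k\cap\Omega_s\neq\emptyset}|(\nabla v)_k|\Big]\Big),\qquad v=u\ \text{ outside }\Omega_s . \tag{5}
$$

We use the partition of unity $\theta_c=d_c^2/\sum_{c'}d_{c'}^2$. Note that $\theta_c$ vanishes outside $G_c$. Let $\bar\theta_{ck}$ be the average of $\theta_c$ over $S_k$, so that $\sum_c\bar\theta_{ck}=1$. For $j\in S_k$, put

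$$
s_{ckj}=1-\theta_c(j)/\bar\theta_{ck},
$$

with $s_{ckj}=0$ if $\bar\theta_{ck}=0$.

**Lemma 1.** *Let $\sigma=2\sqrt M/\delta$. For $j\in S_k$, we have*

$$
|s_{ckj}|\le2,\qquad \sum_c\bar\theta_{ck}s_{ckj}^2\le\sigma^2,\qquad \sum_c\bar\theta_{ck}|s_{ckj}|\le\sigma .
$$

*Proof.* The first bound follows from $0\le\theta_c(j)\le3\bar\theta_{ck}$.

Let $i,j\in S_k$ be distinct. The vectors $(d_c(i))_c$ and $(d_c(j))_c$ have length at least $\delta$, and their distance is at most $\sqrt M$. Since the projection onto the ball of radius $\delta$ is nonexpansive,

$$
\sum_c\big(\sqrt{\theta_c(i)}-\sqrt{\theta_c(j)}\big)^2\le M/\delta^2 .
$$

Also $(\sqrt{\theta_c(i)}+\sqrt{\theta_c(j)})^2\le6\bar\theta_{ck}$. Jensen's inequality therefore gives

$$
\bar\theta_{ck}s_{ckj}^2\le\frac6{|S_k|}\sum_{i\in S_k\setminus\{j\}}\big(\sqrt{\theta_c(i)}-\sqrt{\theta_c(j)}\big)^2 .
$$

The sum over $c$ is at most $4M/\delta^2$. The last bound follows from the Cauchy-Schwarz inequality. $\square$

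## 3 Proposed Algorithms

We first consider measures of the form

$$
\pi\propto e^{-U},\qquad U(x)=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle+J(x),\qquad \kappa I\le Q\le(\kappa+\omega)I, \tag{6}
$$

where $Q$ is symmetric, $b\in V$, $\kappa>0$ and $\omega\ge0$. The substitution $x=\beta u$ brings (2) into this form, with $\kappa=\lambda/\beta$ and $\omega=0$.

We need two propositions. In the first, part (i) consists of the Poincaré and logarithmic Sobolev inequalities [2]. Part (ii) is the forward step in the proof of Theorem 3 of [6].

**Proposition 1.** *Let $\pi\propto e^{-U}$, where $U$ is finite and $\kappa$-strongly convex.*

*(i) For locally Lipschitz $g$ and $\log(d\mu/d\pi)$,*

$$
\operatorname{Var}_\pi g\le\frac1\kappa\int\|Dg\|^2d\pi,\qquad H(\mu|\pi)\le\frac1{2\kappa}\int\Big\|D\log\frac{d\mu}{d\pi}\Big\|^2d\mu .
$$

*(ii) If $\gamma_t=\mathcal N(0,tI)$, then $H(\mu*\gamma_t|\pi*\gamma_t)\le H(\mu|\pi)/(1+\kappa t)$ for every $\mu$.*

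The second is a standard computation with the Knothe-Rosenblatt map; compare [1]. We include the proof because $U$ is not smooth. For $a>-1$, let

$$
\psi(a)=a-\log(1+a).
$$

This function is convex, $\psi(0)=0$, and $\psi(a)\ge\frac14\min\{a^2,|a|\}$. Products of images are taken pixelwise.

**Proposition 2.** *Let $\pi$ be as in (6), and let $d\mu/d\pi$ be continuous and bounded between positive constants. There is a map $\xi:V\to V$ such that $x+\xi(x)$ has law $\mu$ when $x\sim\pi$, each $\xi_j$ is $C^1$ in $x_j$, and $a_j:=\partial_j\xi_j>-1$. Moreover, for every $w\in[0,1]^\Omega$, the law $\mu_w$ of $x+w\xi(x)$ satisfies*

$$
H(\mu_w|\pi)=\int\Big[B_U(x,w\xi)+\sum_j\psi(w_ja_j)\Big]d\pi . \tag{7}
$$

*Proof.* Order the pixels, and let $x\mapsto x+\xi(x)$ be the increasing triangular map obtained by matching successive conditional distribution functions. All the marginal densities are continuous and positive. Hence the $j$-th component is a $C^1$ bijection in $x_j$ with positive derivative. The same is true of $x+w\xi(x)$. Changing variables one coordinate at a time, we get

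$$
H(\mu_w|\pi)=\int\Big[U(x+w\xi)-U(x)-\sum_j\log(1+w_ja_j)\Big]d\pi .
$$

Both $\mu$ and $\pi$ have finite second moments, so $\xi\in L^2(\pi)$. Also, $DU$ grows at most linearly. On almost every line parallel to $e_j$, the function $\xi_je^{-U}$ is integrable, and so tends to zero along sequences going to $\pm\infty$. Integration by parts, with monotone convergence for $1+a_j>0$, shows that $a_j$ is integrable and that

$$
\int a_j\,d\pi=\int\xi_j\,\partial_jU\,d\pi .
$$

Adding $\sum_jw_j\int(a_j-\xi_j\partial_jU)\,d\pi=0$ gives (7). $\square$

Near a kink, $B_J(x,h)$ is of first order in $h$. The next lemma bounds its average by terms that occur in (7).

**Lemma 2.** *Let $\nu\propto e^{-Y}$ be a probability measure on $\mathbb R$, where $Y(t)=\frac q2(t-t_0)^2+W(t)$, $q>0$, and $W$ is $4$-Lipschitz. Let $\varphi$ be convex and $1$-Lipschitz, and let $\xi\in C^1(\mathbb R)$ satisfy $\xi'>-1$. Then, for $|s|\le6$,*

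$$
\int B_\varphi(t,s\xi(t))\,d\nu\le\Big(\frac{55|s|}{\sqrt q}+\frac{4s^2}q\Big)X,\qquad X=\int\big(q\xi^2+\psi(\xi')\big)\,d\nu .
$$

*Proof.* We may assume $X<\infty$. Let $\zeta$ be the truncation of $\xi$ to $[-q^{-1/2},q^{-1/2}]$. Then $|\xi-\zeta|\le\sqrt q\,\xi^2/4$. Since $B_\varphi(t,\cdot)$ is $2$-Lipschitz,

$$
\int B_\varphi(t,s\xi)\,d\nu\le\int B_\varphi(t,s\zeta)\,d\nu+\frac{|s|X}{2\sqrt q}. \tag{8}
$$

For $0\le y\le1$ and $a>-1$, we have $y|a|\le4(y^2+\psi(a))$, as one sees by treating $|a|\le1$ and $a>1$ separately. Taking $y=\sqrt q\,|\zeta|$ gives

$$
\int|\zeta\zeta'|\,d\nu\le\frac{4X}{\sqrt q}. \tag{9}
$$

Next let $z(t)$ be the truncation of $\sqrt q\,(t-t_0)$ to $[-1,1]$. Then $|z'|\le\sqrt q$ and $|Y'|\le zY'+8+\sqrt q$. Integration by parts gives $\int zY'\zeta^2d\nu=\int(z\zeta^2)'d\nu$. Together with (9), this yields

$$
\int|Y'|\zeta^2d\nu\le(8+2\sqrt q)\int\zeta^2d\nu+2\int|\zeta\zeta'|\,d\nu\le\Big(\frac8q+\frac{10}{\sqrt q}\Big)X. \tag{10}
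$$

Now put $\eta=s\zeta$ and

$$
F(t)=\int_0^{\eta(t)}\big(\varphi(t+r)-\varphi(t)\big)\,dr .
$$

The function $F$ is locally Lipschitz and $|F|\le\eta^2/2$, so $F$ is bounded. Almost everywhere,

$$
F'=B_\varphi(t,\eta)+\eta'\big(\varphi(t+\eta)-\varphi(t)\big).
$$

Since $\int F'd\nu=\int Y'F\,d\nu$, the bounds (9) and (10) give

$$
\int B_\varphi(t,\eta)\,d\nu\le\frac{s^2}2\int|Y'|\zeta^2d\nu+s^2\int|\zeta\zeta'|\,d\nu\le s^2\Big(\frac4q+\frac9{\sqrt q}\Big)X .
$$

We conclude with (8) and $9s^2\le54|s|$. $\square$

We can now decompose the entropy when the overlap is large compared with $\kappa^{-1/2}$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $\pi$ is as in (6) with $\kappa\ge4\omega$ and $\kappa\ge C_0M/\delta^2$, then*

$$
H(\mu|\pi)\le2\sum_cH_c(\mu|\pi)
$$

*whenever $H(\mu|\pi)<\infty$.*

*Proof.* Write $H=H(\mu|\pi)$. The assertion is equivalent to

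$$
\sum_cH(\mu^c|\pi^c)\le\big(M-\tfrac12\big)H. \tag{11}
$$

By truncation and Lusin's theorem, $d\mu/d\pi$ is an $L^1(\pi)$ limit of densities as in Proposition 2 whose entropies converge to $H$. The left side of (11) is lower semicontinuous. Hence we may assume that Proposition 2 applies. With $w=1$, it gives

$$
H=\int\Big[\tfrac12\langle\xi,Q\xi\rangle+B_J(x,\xi)+\sum_j\psi(a_j)\Big]d\pi . \tag{12}
$$

For $w=1-\theta_c$, the laws $\mu_w$ and $\mu$ have the same marginal outside $G_c$. Therefore

$$
H(\mu^c|\pi^c)\le H(\mu_{1-\theta_c}|\pi).
$$

We evaluate the right side by (7), and sum its three kinds of terms over $c$.

First, the convexity of $\psi$ gives

$$
\sum_c\psi\big((1-\theta_c(j))a_j\big)\le(M-1)\psi(a_j).
$$

Second, since $\sum_c\theta_c=1$ and $\sum_c\theta_c^2\le1$,

$$
\begin{aligned}
\sum_c\langle(1-\theta_c)\xi,Q(1-\theta_c)\xi\rangle&=(M-2)\langle\xi,Q\xi\rangle+\sum_c\langle\theta_c\xi,Q\theta_c\xi\rangle\\
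&\le(M-1)\langle\xi,Q\xi\rangle+\omega\|\xi\|^2 .
\end{aligned}
$$

By (12), the last term contributes $\frac\omega2\int\|\xi\|^2d\pi\le\omega H/\kappa\le H/4$.

Third, for $j\in S_k$ we have $1-\theta_c(j)=(1-\bar\theta_{ck})+\bar\theta_{ck}s_{ckj}$. Using convexity twice,

$$
B_{J_k}\big(x,(1-\theta_c)\xi\big)\le(1-\bar\theta_{ck})B_{J_k}(x,\xi)+\frac{\bar\theta_{ck}}3\sum_{j\in S_k}B_{J_k}(x,3s_{ckj}\xi_je_j). \tag{13}
$$

The first terms on the right add up, over $c$ and $k$, to $(M-1)B_J(x,\xi)$.

For the remaining terms, condition on all pixels except $j$. The conditional law of $x_j$ has the form in Lemma 2, with $q=Q_{jj}\in[\kappa,2\kappa]$. We apply that lemma with $\varphi=J_k/\sqrt2$ and $s=3s_{ckj}$, and obtain

$$
\int B_{J_k}(x,3s_{ckj}\xi_je_j)\,d\pi\le\sqrt2\Big(\frac{165|s_{ckj}|}{\sqrt\kappa}+\frac{36s_{ckj}^2}\kappa\Big)X_j,
$$

where $X_j=\int(2\kappa\xi_j^2+\psi(a_j))\,d\pi$. By (12), $\sum_jX_j\le4H$. We sum over $c$ by Lemma 1, then over the at most three stencils containing $j$, and finally over $j$. The remaining terms of (13) contribute at most

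$$
4\sqrt2\Big(\frac{165\,\sigma}{\sqrt\kappa}+\frac{36\,\sigma^2}\kappa\Big)H .
$$

Since $\sigma^2/\kappa\le4/C_0$, this is at most $H/4$ for $C_0=10^8$. The three estimates together prove (11). $\square$

Conditioning on a noisy copy of the image keeps us in the class (6) and increases $\kappa$. This removes both restrictions of Lemma 3.

**Theorem 1 (Stable Decomposition).** *Let $C_1=2C_0$. For every $\pi$ as in (6) and every $\mu$ with $H(\mu|\pi)<\infty$,*

$$
H(\mu|\pi)\le K\sum_{c=1}^MH_c(\mu|\pi),\qquad K=2+\frac{8\omega}\kappa+\frac{C_1M}{\kappa\delta^2}. \tag{14}
$$

*For every $g\in L^2(\pi)$ with mean zero,*

$$
\|g\|_\pi^2\le K\sum_{c=1}^M\|g-P_cg\|_\pi^2 . \tag{15}
$$

*Proof.* Let $\tau=4\omega+C_0M/\delta^2$, and let $y$ be $x$ plus an independent vector with law $\gamma_{1/\tau}$. Denote by $\mu_y$ and $\pi_y$ the conditional laws of $x$ given $y$ when $x\sim\mu$ and $x\sim\pi$, respectively. The measure $\pi_y$ has the form (6) with $Q+\tau I$, $b+\tau y$ and $\kappa+\tau$. Hence Lemma 3 applies to it for every $y$.

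Let $\mathbb E_y$ denote expectation under $\mu*\gamma_{1/\tau}$, and let $L=H(\mu*\gamma_{1/\tau}|\pi*\gamma_{1/\tau})$. The chain rule for relative entropy gives

$$
H(\mu|\pi)=L+\mathbb E_yH(\mu_y|\pi_y),\qquad H(\mu^c|\pi^c)\le L+\mathbb E_yH(\mu_y^c|\pi_y^c).
$$

The inequality holds because its right side is the relative entropy of the pair $(x|_{\Omega\setminus G_c},y)$. By subtraction, $\mathbb E_yH_c(\mu_y|\pi_y)\le H_c(\mu|\pi)$.

Proposition 1(ii) gives $L\le\frac\tau{\kappa+\tau}H(\mu|\pi)$. Therefore

$$
\frac\kappa{\kappa+\tau}H(\mu|\pi)\le\mathbb E_yH(\mu_y|\pi_y)\le2\sum_c\mathbb E_yH_c(\mu_y|\pi_y)\le2\sum_cH_c(\mu|\pi),
$$

which is (14).

For bounded $g$ with mean zero,

$$
H\big((1+tg)\pi\,|\,\pi\big)=\tfrac12t^2\|g\|_\pi^2+O(t^3)\qquad(t\to0). \tag{16}
$$

Inserting this in (4) and (14) proves (15) for bounded $g$. The general case follows by density. $\square$

We return to $\pi_\beta$, for which the constant in Theorem 1 is

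$$
K_\beta=2+\frac{C_1M\beta}{\lambda\delta^2}.
$$

The following two algorithms are primal counterparts of those in [13]. We write $\mu^{(n)}$ for the law of $u^{(n)}$.

> **Algorithm: Block Gauss-Seidel**
>
> Draw $u^{(0)}$ from $\mu^{(0)}$.
>
> For $n=0,1,\dots$
>
> 1. Set $u=u^{(n)}$.
> 2. For $c=1,\dots,M$ in turn, redraw $u$ from (5) on all subdomains of color $c$ in parallel.
> 3. Set $u^{(n+1)}=u$.
>
> end

**Theorem 2.** *For every $f$, $\lambda$ and $\beta$, the block Gauss-Seidel algorithm satisfies*

$$
\chi^2(\mu^{(n)}|\pi_\beta)\le\Big(1-\frac1{M^2K_\beta}\Big)^n\chi^2(\mu^{(0)}|\pi_\beta).
$$

*If $M=2$, it also satisfies*

$$
H(\mu^{(n)}|\pi_\beta)\le\Big(1-\frac1{K_\beta}\Big)^nH(\mu^{(0)}|\pi_\beta).
$$

*Proof.* Write $\pi=\pi_\beta$. Let $g_0\in L^2(\pi)$ have mean zero, and put $g_c=P_cg_{c-1}$. By orthogonality,

$$
\Delta:=\|g_0\|_\pi^2-\|g_M\|_\pi^2=\sum_c\|g_c-g_{c-1}\|_\pi^2 .
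$$

Since $g_c$ is in the range of $P_c$, we have $\|g_0-P_cg_0\|_\pi^2\le\|g_0-g_c\|_\pi^2\le M\Delta$. Then (15) gives $\|g_0\|_\pi^2\le M^2K_\beta\Delta$, which proves the first assertion.

Let $M=2$ and $\mu'=\mu^{(n)}P_1$. Then $H_1(\mu'|\pi)=0$, so (14) gives $H_2(\mu'|\pi)\ge H(\mu'|\pi)/K_\beta$. The second assertion follows from (4). $\square$

Next we relax by averaging the laws of the $M$ updates. This amounts to choosing one color at random.

> **Algorithm: Relaxed Block Jacobi**
>
> Draw $u^{(0)}$ from $\mu^{(0)}$.
>
> For $n=0,1,\dots$
>
> 1. Choose $c$ uniformly from $\{1,\dots,M\}$, independently of the past.
> 2. Obtain $u^{(n+1)}$ from $u^{(n)}$ by redrawing from (5) on all subdomains of color $c$ in parallel.
>
> end

**Theorem 3.** *For every $f$, $\lambda$ and $\beta$, the relaxed block Jacobi algorithm satisfies*

$$
H(\mu^{(n)}|\pi_\beta)\le\Big(1-\frac1{MK_\beta}\Big)^nH(\mu^{(0)}|\pi_\beta).
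$$

*Proof.* We have $\mu^{(n+1)}=\frac1M\sum_c\mu^{(n)}P_c$. The result follows from the convexity of $H(\cdot|\pi_\beta)$, (4) and (14). $\square$

A convenient initial law is $\mu^{(0)}=\mathcal N(f,(\beta\lambda)^{-1}I)$. Its density with respect to $\pi_\beta$ is proportional to $e^{\beta J}$, and $\|DJ\|^2\le16N^2$. Proposition 1(i) then gives, for every $f$,

$$
H(\mu^{(0)}|\pi_\beta)\le8\beta N^2/\lambda. \tag{17}
$$

*Remark.* Suppose that the fidelity term is $\frac\lambda2\|Au-f\|^2$, where $\alpha I\le A^*A\le I$ and $\alpha>0$. Then (6) holds with $\kappa=\alpha\lambda/\beta$ and $\omega=(1-\alpha)\lambda/\beta$. Hence Theorems 2 and 3 hold for the updates $P_c$ of this posterior, with $K_\beta$ replaced by $(6+K_\beta)/\alpha$. These updates split over subdomains if $A^*A$ does not couple different subdomains of the same color.

Lowering the temperature gives a primal method for the minimization problem. Let $\bar u$ be the minimizer of (1).

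**Theorem 4.** *Let*

$$
\varepsilon=\frac1{4M(2+C_1M)},\qquad t_n=1+\varepsilon n,\qquad \beta_n=\lambda\delta^2t_n .
$$

*Draw $u^{(0)}$ from $\mathcal N(f,(\beta_0\lambda)^{-1}I)$. For $n\ge1$, compute $u^{(n)}$ with $\beta=\beta_n$ by one step of the relaxed block Jacobi algorithm, or of the block Gauss-Seidel algorithm if $M=2$. Then, for every $f$ and $N$,*

$$
\frac\lambda{2N^2}\,\mathbb E\|u^{(n)}-\bar u\|^2\le\frac{\mathbb E\,\mathcal E(u^{(n)})-\mathcal E(\bar u)}{N^2}\le\frac4{\lambda\delta^2t_n}+\frac{16}{\lambda t_n^3}.
$$

*Proof.* The first inequality is strong convexity. For the second, put

$$
h_n=H(\mu^{(n)}|\pi_{\beta_n}),\qquad r_n=\mathbb E\,\mathcal E(u^{(n)})-\mathcal E(\bar u),\qquad Z_\beta=\int e^{-\beta(\mathcal E(u)-\mathcal E(\bar u))}du .
$$

By convexity, $\mathcal E(\bar u+v/2)-\mathcal E(\bar u)\le\frac12(\mathcal E(\bar u+v)-\mathcal E(\bar u))$. Hence $Z_{\beta/2}\le2^{N^2}Z_\beta$. We apply the entropy inequality $\int F\,d\mu\le H(\mu|\pi)+\log\int e^Fd\pi$ to $F=\frac{\beta_n}2(\mathcal E-\mathcal E(\bar u))$, and get

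$$
\beta_nr_n\le2(h_n+N^2). \tag{18}
$$

Since $Z_\beta$ decreases in $\beta$,

$$
H(\mu^{(n)}|\pi_{\beta_{n+1}})\le h_n+(\beta_{n+1}-\beta_n)r_n\le h_n+\frac{2\varepsilon}{t_n}(h_n+N^2).
$$

We also have $1/(MK_{\beta_{n+1}})\ge4\varepsilon/t_{n+1}$. Theorems 2 and 3 therefore give

$$
h_{n+1}\le\frac{t_n-3\varepsilon}{t_nt_{n+1}}\Big((t_n+2\varepsilon)h_n+2\varepsilon N^2\Big).
$$

The coefficients satisfy

$$
\frac{(t_n-3\varepsilon)(t_n+4\varepsilon)}{t_nt_{n+1}}\le1,\qquad
\frac{(t_n-3\varepsilon)(t_n+2\varepsilon)}{t_nt_{n+1}}\le\frac{t_n-\varepsilon}{t_{n+1}}\le\frac{t_n^2}{t_{n+1}^2}.
$$

By induction, $h_n\le N^2+h_0/t_n^2$. By (17), $h_0\le8\delta^2N^2$. The result now follows from (18). $\square$

## 4 Sharpness and Locality Results

In this section, we first show that the overlap determines the worst-case rate for every decomposition into rectangles. The slow image is a bright square that no subdomain contains.

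**Theorem 5.** *Suppose that all subdomains are rectangles, and let $\lambda,\beta>0$. There is an image $f\in V$ with the following property. Let $T$ consist of at most $\beta/(440\lambda\delta^2)$ color updates, in an order that is fixed in advance or drawn independently of the iterates. Then*

$$
\sup_\mu\frac{H(\mu T|\pi_\beta)}{H(\mu|\pi_\beta)}\ge\frac14,\qquad \sup_\mu\frac{\chi^2(\mu T|\pi_\beta)}{\chi^2(\mu|\pi_\beta)}\ge\frac14,
$$

*where $\mu$ ranges over the laws for which the denominator is finite and nonzero.*

*Proof.* We use the variable $x=\beta u$ and put $\kappa=\lambda/\beta$.

Choose a pixel $j_0$ with $d_c(j_0)\le\delta$ for all $c$. Let $R\subset\Omega$ be a square of side $\ell=\min\{2\delta+1,N\}\le3\delta$ that contains all pixels within distance $\delta$ of $j_0$. No $G_c$ contains $R$.

For each $c$, either every row of $R$ or every column of $R$ meets $\Omega\setminus G_c$. Otherwise $G_c$ would contain a full row and a full column of $R$. Their union is connected, so it would lie in one subdomain. That subdomain is a rectangle, so it would contain $R$.

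Let $R'=\bigcup_{k\in R}S_k$, so that $|R'|\le3\ell^2$, and let $w$ be the indicator of $R'$. Put $p_k=(\nabla w)_k/|(\nabla w)_k|$ where $(\nabla w)_k\neq0$, and $p_k=0$ elsewhere. For $t>0$, choose

$$
\beta f=tw+\kappa^{-1}\nabla^*p .
$$

Up to a constant, the potential in the variable $v=x-tw$ is

$$
\frac\kappa2\|v\|^2+\sum_k\Big(|t(\nabla w)_k+(\nabla v)_k|-t|(\nabla w)_k|-p_k\cdot(\nabla v)_k\Big).
$$

Each summand is nonnegative. It equals $|(\nabla v)_k|$ if $(\nabla w)_k=0$, and otherwise tends to zero as $t\to\infty$. By dominated convergence, the first two moments of $v|_{R'}$ converge to those of the centered law

$$
\nu\propto\exp\Big(-\frac\kappa2\sum_{j\in R'}v_j^2-\sum_{k:\,S_k\subset R'}|(\nabla v)_k|\Big).
$$

We estimate the variance of $g=\sum_{j\in R}v_j$ under $\nu$. Let $g'=\sum_{j\in R'}v_j$. Integration by parts in the constant direction gives $\mathbb E_\nu gg'=\ell^2/\kappa$ and $\mathbb E_\nu g'^2=|R'|/\kappa$. By the Cauchy-Schwarz inequality,

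$$
\mathbb E_\nu g^2\ge\frac{\ell^2}{3\kappa}. \tag{19}
$$

Integration by parts against the vector field $v$ gives

$$
\sum_{k\in R}\mathbb E_\nu|(\nabla v)_k|\le|R'|\le3\ell^2. \tag{20}
$$

Fix $c$, and suppose that each row $r$ of $R$ contains a pixel $j_r\notin G_c$. The case of columns is the same. The function $\hat g_c=\ell\sum_rv_{j_r}$ depends only on pixels outside $G_c$. Telescoping along the rows gives

$$
g-\hat g_c=\sum_{k\in R}q_k\cdot(\nabla v)_k,\qquad |q_k|\le\ell .
$$

To bound this sum we use a Gaussian mixture representation, as in [3]:

$$
e^{-y}\propto\int_0^\infty z^{-1/2}e^{-z/2-y^2/(2z)}\,dz\qquad(y\ge0).
$$

Under the normalized integrand, $z$ has mean $1+y$. Introduce one such variable $z_k$ for each gradient term of $\nu$. Given these variables, $v$ is a centered Gaussian vector whose precision form dominates $\sum_{k\in R}|(\nabla v)_k|^2/z_k$. By the Cauchy-Schwarz inequality, the conditional variance of $g-\hat g_c$ is at most $\sum_{k\in R}z_k|q_k|^2$. Using (20), we obtain

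$$
\mathbb E_\nu(g-\hat g_c)^2\le\ell^2\sum_{k\in R}\big(1+\mathbb E_\nu|(\nabla v)_k|\big)\le4\ell^4. \tag{21}
$$

The ratio of the bounds (21) and (19) is $12\kappa\ell^2\le108\kappa\delta^2$. Fix $t$ sufficiently large, and let $\pi$ be the corresponding measure. After centering and normalizing $g$, we have

$$
\|g\|_\pi=1,\qquad \|g-P_cg\|_\pi^2\le110\,\kappa\delta^2\quad\text{for all }c .
$$

For any $h\in L^2(\pi)$, orthogonality gives

$$
\|P_ch-g\|_\pi^2=\|P_c(h-g)\|_\pi^2+\|g-P_cg\|_\pi^2\le\|h-g\|_\pi^2+110\,\kappa\delta^2 .
$$

Thus a product of at most $1/(440\kappa\delta^2)$ projections moves $g$ by at most $1/2$. The same holds for an average of such products. Hence $T$ has norm at least $1/2$ on the functions with mean zero. Bounded functions are dense, so the laws $(1+sh)\pi$, with $h$ bounded and of mean zero, give the assertion for $\chi^2$. Letting $s\to0$ and using (16) gives it for $H$. $\square$

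For rectangular subdomains and bounded $M$, the worst-case number of iterations needed to divide the error in Theorem 2 or 3 by five is therefore of exact order $1+\beta/(\lambda\delta^2)$. In particular, large nonoverlapping subdomains have the same worst-case order as single pixels. An overlap of order $\sqrt{\beta/\lambda}$ is necessary and sufficient for a bounded count.

The same length bounds the range over which the data influence the posterior mean $\hat u=\int u\,d\pi_\beta$, the estimator studied in [17].

**Theorem 6.** *There are absolute constants $C_2,c_2>0$ such that, for all $N$, $f$, $\lambda$, $\beta$ and $i,j\in\Omega$,*

$$
\Big|\frac{\partial\hat u_i}{\partial f_j}\Big|=\beta\lambda\,\big|\operatorname{Cov}_{\pi_\beta}(u_i,u_j)\big|\le C_2\exp\Big(-\frac{c_2\,|i-j|_\infty}{1+\sqrt{\beta/\lambda}}\Big).
$$

*Proof.* The equality follows by differentiating (2). Let $\pi=\pi_\beta$, $\ell=\lceil\sqrt{\beta/\lambda}\,\rceil$, $g=u_i-\hat u_i$ and $h=u_j-\hat u_j$. By Proposition 1(i), both $\|g\|_\pi^2$ and $\|h\|_\pi^2$ are at most $1/(\beta\lambda)$. We may therefore assume $|i-j|_\infty\ge8\ell$. By symmetry, we may also assume that the row index of $j$ exceeds that of $i$ by $|i-j|_\infty$.

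Let $G_1$ be the complement of the rows with index $0$ modulo $4\ell$, and $G_2$ the complement of the rows with index $2\ell$ modulo $4\ell$. These sets form a two-color decomposition into strips with $\delta\ge\ell$, so that $K_\beta\le2+2C_1$. By the proof of Theorem 2, the norm of $P_2P_1$ on the functions with mean zero is at most an absolute constant $\rho<1$.

Suppose that $F\in L^2(\pi)$ depends only on the rows up to $r$, and that the row index of $j$ is at least $r+4\ell$. Given the pixels outside $G_c$, the strips of color $c$ are independent, and the law of each depends only on its adjacent rows. Hence $P_cF$ depends only on the rows up to $r+4\ell$. Moreover, $F$ and $h$ are conditionally independent, so $\langle F,h\rangle_\pi=\langle P_cF,h\rangle_\pi$.

We apply this $2n$ times, starting from $g$, with $n=\lfloor|i-j|_\infty/(8\ell)\rfloor$. This gives

$$
|\langle g,h\rangle_\pi|=|\langle(P_2P_1)^ng,h\rangle_\pi|\le\frac{\rho^n}{\beta\lambda},
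$$

and the theorem follows. $\square$

## References

[1] F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

[2] S.G. Bobkov and M. Ledoux. From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10:1028–1052, 2000.

[3] D. Brydges and T. Spencer. Fluctuation estimates for sub-quadratic gradient field actions. *J. Math. Phys.*, 53:095216, 2012.

[4] P. Caputo and D. Parisi. Block factorization of the relative entropy via spatial mixing. *Comm. Math. Phys.*, 388:793–818, 2021.

[5] H. Chang, X.C. Tai, L.L. Wang, and D. Yang. Convergence rate of overlapping domain decomposition methods for the Rudin-Osher-Fatemi model based on a dual formulation. *SIAM J. Imaging Sci.*, 8:564–591, 2015.

[6] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *Proc. Conference on Learning Theory*, 2022. arXiv:2202.06386.

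[7] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2022.

[8] R. Flock, S. Liu, Y. Dong, and X.T. Tong. Local MALA-within-Gibbs for Bayesian image deblurring with total variation prior. arXiv:2409.09810, 2024.

[9] M. Fornasier, A. Langer, and C.B. Schönlieb. A convergent overlapping domain decomposition method for total variation minimization. *Numer. Math.*, 116:645–685, 2010.

[10] M. Fornasier and C.B. Schönlieb. Subspace correction methods for total variation and $\ell_1$-minimization. *SIAM J. Numer. Anal.*, 47:3397–3428, 2009.

[11] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pattern Anal. Mach. Intell.*, 6:721–741, 1984.

[12] J. Goodman and A.D. Sokal. Multigrid Monte Carlo method. Conceptual foundations. *Phys. Rev. D*, 40:2035–2071, 1989.

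[13] C.-O. Lee and C. Nam. Dual-primal domain decomposition methods for the total variation minimization. In *Domain Decomposition Methods in Science and Engineering XXIII*. Springer, 2017.

[14] C.-O. Lee and C. Nam. Primal domain decomposition methods for the total variation minimization, based on dual decomposition. *SIAM J. Sci. Comput.*, 39:B403–B423, 2017.

[15] C.-O. Lee and J. Park. Fast nonoverlapping block Jacobi method for the dual Rudin-Osher-Fatemi model. *SIAM J. Imaging Sci.*, 12:2009–2034, 2019.

[16] C.-O. Lee and J. Park. Recent advances in domain decomposition methods for total variation minimization. *J. Korean Soc. Ind. Appl. Math.*, 24:161–197, 2020.

[17] C. Louchet and L. Moisan. Posterior expectation of the total variation model: properties and experiments. *SIAM J. Imaging Sci.*, 6:2640–2684, 2013.

[18] F. Lucka. Fast Gibbs sampling for high-dimensional Bayesian inversion. *Inverse Problems*, 32:115019, 2016.

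[19] M. Morzfeld, X.T. Tong, and Y.M. Marzouk. Localization for MCMC: sampling high-dimensional posterior distributions with local structure. *J. Comput. Phys.*, 380:1–28, 2019.

[20] J. Park. Pseudo-linear convergence of an additive Schwarz method for dual total variation minimization. *Electron. Trans. Numer. Anal.*, 54:176–197, 2021.

[21] S. Power. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408, 2026.

[22] L.I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Phys. D*, 60:259–268, 1992.

[23] A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

[24] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.*, 109:475–494, 2001.

[25] J. Xu, X.C. Tai, and L.L. Wang. A two-level domain decomposition method for image restoration. *Inverse Probl. Imag.*, 4:523–545, 2010.
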